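\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dO}{\partial\Omega}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sH}{\mathsf H}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Uniform boundary observability of the spectral Galerkin method for linear elasticity in a ball: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the homogeneous isotropic elasticity system in the unit ball of $\R^d$, $d\ge2$, with Dirichlet conditions, and its Galerkin semi-discretization by polynomials of degree $N$. The observation is the discrete traction given by Green's formula, multiplied by a continuous weight which is positive exactly on $(0,T)\times\Gamma$. Here $\Gamma$ is an arbitrary open part of the boundary. We prove that the scheme is observable uniformly in $N$ if and only if the elasticity system is observable with the same weight. No frequency is filtered, no term is added to the observation, and neither $\Gamma$ nor $T$ is enlarged. When this condition holds for a product weight which is smooth in time, we deduce that the discrete controls of minimal norm converge strongly to the continuous one. The error is $O(N^{-r})$ for data with $r$ additional derivatives in the scale of the elasticity operator.
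\end{abstract}

\noindent\textbf{Keywords:} Observability, Controllability, Elasticity, Spectral Galerkin methods.

\section{Introduction}

Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$. The displacement of a homogeneous isotropic body which fills $\Omega$ and is clamped on $\dO$ satisfies
\begin{equation}\label{cont}
\begin{cases}
\phi_{tt}-\Delta^*\phi=0&\text{in }\R\times\Omega,\\
\phi=0&\text{on }\R\times\dO,\\
(\phi,\phi_t)(0)\in H^1_0(\Omega)^d\times L^2(\Omega)^d,
\end{cases}
\end{equation}
with $\Delta^*=\mu\Delta+(\lambda+\mu)\nabla\dv$ and $\lambda,\mu>0$. We allow complex values and put
\[
a(u,v)=\int_\Omega\mu\nabla u:\nabla\bar v+(\lambda+\mu)\dv u\,\dv\bar v .
\]
The conserved energy and the boundary traction are
\[
E(\phi)=\tfrac12\big(\|\phi_t\|^2+a(\phi,\phi)\big),\qquad B\phi=\mu\,\partial_\nu\phi+(\lambda+\mu)\,\nu\dv\phi .
\]
Norms without a subscript are $L^2$ norms. Let $T>0$ and let $\Gamma\subset\dO$ be open and nonempty. A \emph{weight} for $(0,T)\times\Gamma$ is a continuous function $w\ge0$ on $\R\times\dO$ with $\{w>0\}=(0,T)\times\Gamma$. System \eqref{cont} is observable with this weight if all its solutions satisfy
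\begin{equation}\label{obs}
E(\phi)\le C\|wB\phi\|^2 .
\end{equation}
The opposite, or direct, inequality holds for every weight. The multiplier method gives \eqref{obs} when $\Gamma$ contains the closure of $\{(x-x^0)\cdot\nu>0\}$ and $T>2(1+|x^0|)/\sqrt\mu$. See \cite{Li} for both facts. Multiplier conditions are only sufficient. For the scalar wave equation, for instance, the exact condition is the geometric control condition \cite{BLR,BG}.

To compute controls from a discretization one needs a discrete form of \eqref{obs} whose constant does not depend on the discretization. For the standard finite difference and finite element schemes this fails unless the high frequencies are filtered or otherwise treated \cite{IZ,Z,EZ2}. For the Legendre--Galerkin method in one dimension, Boulmezaoud and Urquiza \cite{BU} showed that it also fails when the pointwise normal derivative is observed. Gagnon and Urquiza \cite{GU} tested several remedies numerically. Boumimez and Castro treated Legendre collocation in a cube, for the wave equation in \cite{BC1} and for elasticity in \cite{BC2}, which is our starting point. Their uniform inequality concerns a multiplier region and a time larger than the continuous one. It contains an additional second order term on the whole boundary, which produces an artificial control there. The convergence of the controls for elasticity is left open in \cite{BC2}. In one dimension, Ayd{\i}n \cite{Ay} has recently proved uniform observability without filtering for Gauss collocation of any order. A different route, based on stabilized space-time finite elements, is taken in \cite{BFMO}.

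We prove that, in the ball, the plain polynomial Galerkin method is uniformly observable with a weight $w$ exactly when \eqref{obs} holds, provided that the observed traction is the one defined by Green's formula. We make no geometric assumption on $\Gamma$, and the proof does not need to know why \eqref{obs} is true.

The scheme does have spurious waves, with wave numbers larger than $N$. The proof shows that such a wave follows the true billiard map, but reaches the boundary too early, and is split between the expected point and its antipode. Inequality \eqref{obs} forces one of these two points to lie in $\Gamma$, so the wave is detected. To make this rigorous we solve the discrete eigenvalue problem by Lommel polynomials, and then apply Beurling's method of weak limits \cite{Be}. In one dimension the discrete eigenvalues were related to Bessel functions in \cite{BU}.

As an application we obtain the convergence of the discrete boundary controls, with spectral accuracy for smooth compatible data and without artificial controls. Thus the convergence question raised in \cite{BC2} has a positive answer for the Galerkin method in the ball. Our argument uses the symmetry of the ball, and we claim nothing about the cube or about collocation.

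Section 2 describes the scheme and proves the equivalence. Section 3 deals with the controls.

\section{Spectral Galerkin method}

Let $\mathbb P_N$, $N\ge2$, be the space of polynomial vector fields of total degree at most $N$. Let $V_N=(1-|x|^2)\mathbb P_{N-2}$ be the subspace of those which vanish on $\dO$. Define $A_N:V_N\to V_N$ by $(A_N\psi,v)=a(\psi,v)$ for $v\in V_N$. The Galerkin approximation of \eqref{cont} is
\begin{equation}\label{disc}
\phi^N_{tt}+A_N\phi^N=0,\qquad \phi^N(t)\in V_N .
\end{equation}
It conserves $E$. The discrete traction of $\psi\in V_N$ is the element $B_N\psi$ of $\mathbb P_N|_{\dO}$ such that
\begin{equation}\label{flux}
\int_{\dO}B_N\psi\cdot\bar v=a(\psi,v)-(A_N\psi,v)\qquad\text{for all }v\in\mathbb P_N .
\end{equation}
This makes sense because the right hand side vanishes for $v\in V_N$. It is the usual variationally consistent flux (see for instance \cite{Ber}).

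\begin{theorem}\label{main}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$, and let $w$ be a weight for $(0,T)\times\Gamma$. Inequality \eqref{obs} holds if and only if there is a constant $C'$ such that
\begin{equation}\label{dobs}
E(\phi^N)\le C'\|wB_N\phi^N\|^2
\end{equation}
for all $N\ge2$ and all solutions of \eqref{disc}.
\end{theorem}

\begin{remark}
The operator $B_N$ is dual to the standard Galerkin treatment of Dirichlet data (Section 3), so \eqref{dobs} is the inequality that control requires. If the unweighted form of \eqref{obs} holds on $(0,T_*)\times\Gamma_*$, the theorem gives the unweighted form of \eqref{dobs} for every $T>T_*$ and every open $\Gamma\supset\overline{\Gamma_*}$. The proof is by compactness and gives no value for $C'$.
\end{remark}

The next three subsections prepare the proof. We write $c_S=\sqrt\mu$ and $c_P=\sqrt{\lambda+2\mu}$, and $A=-\Delta^*$ with Dirichlet conditions. The \emph{frequency} of an eigenfunction of $A$ or $A_N$ is the square root of its eigenvalue.

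\subsection{Multipliers and low frequencies}

The first lemma uses the invariance of $\mathbb P_N$ under $x\cdot\nabla$. In boundary stabilization, the use of multipliers for polynomial Galerkin schemes goes back to \cite{BIW}.

\begin{lemma}\label{rellich}
(a) For every bounded interval $I$, solutions of \eqref{disc} satisfy
\[
2\mu(|I|-2/c_S)E(\phi^N)\le\int_I\|B_N\phi^N\|^2dt .
\]
(b) If $\psi\in V_N$ is a sum of eigenfunctions whose frequencies lie in an interval of length $c_S/4$, then $\mu\,a(\psi,\psi)\le\|B_N\psi\|^2$.
\end{lemma}

\begin{proof}
Take $v=x\cdot\nabla\psi+\frac d2\psi$ in \eqref{flux}. Its trace is $\partial_\nu\psi$. Integration by parts gives $\re(\psi,v)=0$ and
\[
\re a(\psi,v)=a(\psi,\psi)+\frac12\int_{\dO}\mu|\partial_\nu\psi|^2+(\lambda+\mu)|\dv\psi|^2 .
\]
By Young's inequality,
\begin{equation}\label{rel}
a(\psi,\psi)\le\re(A_N\psi,v)+\frac1{2\mu}\|B_N\psi\|^2 .
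\end{equation}
Also, $\|v\|$ and $\|v-\psi/2\|$ are at most $\|x\cdot\nabla\psi\|\le a(\psi,\psi)^{1/2}/c_S$.

For (a), take $\psi=\phi^N(t)$. Then \eqref{rel} reads
\[
E\le-\frac d{dt}\re(\phi^N_t,v-\phi^N/2)+\frac1{2\mu}\|B_N\phi^N\|^2 ,
\]
and the differentiated quantity is bounded by $E/c_S$. For (b), let $\omega$ be the smallest frequency in $\psi$. We may replace $A_N$ by $A_N-\omega^2$ in \eqref{rel}, and $\|(A_N-\omega^2)\psi\|\le\frac12c_S\,a(\psi,\psi)^{1/2}$.
\end{proof}

We call a quantity \emph{negligible} if it is $O(N^{-l})$ for every $l$, relative to the norm of the data. By Markov's inequality, the norms of $A_N$ and $B_N$ grow at most like a power of $N$. Let $R_N$ be the $a$-orthogonal projection onto $V_N$. If $\phi$ solves \eqref{cont}, let $\mathcal R_N\phi$ be the solution of \eqref{disc} with data $(R_N\phi(0),R_N\phi_t(0))$, when these are defined.

\begin{lemma}\label{low}
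There is $\eta>0$ with the following properties. Let $\mathcal E_N$ be the span of the eigenfunctions of $A$ with frequency at most $3\eta N$.

(a) If $\phi$ has data in $\mathcal E_N$, then $\phi-\mathcal R_N\phi$ (in the energy norm) and $B\phi-B_N\mathcal R_N\phi$ (in $L^2(\dO)^d$) are negligible, uniformly on bounded time intervals.

(b) Every eigenfunction of $A_N$ with frequency at most $2\eta N$ is at negligible distance from $R_N\mathcal E_N$ and from $\mathcal E_N$.
\end{lemma}

\begin{proof}
Let $A\psi=\omega^2\psi$ and $\|\psi\|=1$. Then $e^{\omega y}\psi(x)$ solves the Dirichlet problem for the strongly elliptic operator $\partial_y^2+\Delta^*$ in $\R\times\Omega$. By analytic regularity up to the boundary \cite{MN}, $\psi$ is holomorphic and bounded by $Ce^{C\omega}$ in a fixed complex neighbourhood of $\overline\Omega$. The same is then true of $\psi/(1-|x|^2)$ in a smaller neighbourhood. By the Bernstein--Walsh theorem, the $H^1$ distance from $\psi$ to $V_N$ and the $L^2$ distance from $B\psi$ to $\mathbb P_N|_{\dO}$ are at most $Ce^{C\omega-N/C}$. For small $\eta$ they are negligible on $\mathcal E_N$, whose dimension is $O(N^d)$.

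Thus $R_N\phi(t)$ solves \eqref{disc} up to a negligible source. So $\delta=\phi-\mathcal R_N\phi$ is negligible in the energy norm, and $\delta_{tt}$ is negligible in $L^2$. Finally,
\[
\int_{\dO}(B\phi-B_N\mathcal R_N\phi)\cdot\bar v=a(\delta,v)+(\delta_{tt},v),\qquad v\in\mathbb P_N .
\]
Harmonic $v$ satisfy $\|v\|_{H^1}\le C\sqrt N\|v\|_{L^2(\dO)}$, and (a) follows.

For (b), let $A_N\psi=\omega^2\psi$ with $\omega\le2\eta N$. Write $\psi=R_Nu+\psi'$, with $u\in\mathcal E_N$ and $\psi'$ $a$-orthogonal to $R_N\mathcal E_N$. Then $\psi'\perp\mathcal E_N$, and
\[
a(\psi',\psi')=\omega^2(R_Nu-u,\psi')+\omega^2\|\psi'\|^2 .
\]
The last term is at most $\frac49a(\psi',\psi')$, so $\psi'$ is negligible.
\end{proof}

\subsection{The discrete eigenvalue problem}

Put $\beta=d/2-1$ and $L_j=\sqrt{j(j+2\beta)}$. Let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$, and let $\nabla_\tau$ be the tangential gradient. Every $F\in L^2(\dO)^d$ has an orthogonal expansion in vector spherical harmonics,
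\begin{equation}\label{hodge}
F=\sum_{j\ge0}\big(f_j\,x+L_j^{-1}\nabla_\tau g_j+h_j\big).
\end{equation}
Here $f_j,g_j\in\mathcal H_j$, $h_j\in\mathcal H_j^d$ and $x\cdot h_j=0$. For $j=0$ only $f_0$ is present. The first two terms form the \emph{spheroidal sector} of index $j$, and the third forms the \emph{toroidal sector}.

The sectors are the isotypic components for the action of $O(d)$, and each contains at most two copies of an irreducible representation. Since $A_N$ and $B_N$ commute with $O(d)$, we can choose eigenfunctions of $A_N$ whose traction lies in a single sector. Such an eigenfunction has parity $(-1)^M$ and degree at most $M$, where
\begin{equation}\label{M}
M\in\{N-1,N\},\qquad M\equiv j+1\ \text{(spheroidal)},\qquad M\equiv j\ \text{(toroidal)}\pmod 2 .
\end{equation}
Moreover $j<M$. For $Y\in\mathcal H_j$, $j\ge1$, we have on $\dO$
\begin{equation}\label{pm}
xY=Y^-+Y^+,\qquad\nabla_\tau Y=(j+2\beta)Y^--jY^+,
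\end{equation}
where $Y^-=\nabla Y/(2j+2\beta)\in\mathcal H_{j-1}^d$ and $Y^+=xY-|x|^2Y^-\in\mathcal H_{j+1}^d$.

Given $M$, define the Lommel polynomials $Z_n=Z_n(k)$, for $k>0$, by
\begin{equation}\label{rec}
Z_{M+2}=0,\qquad Z_{M+1}=1,\qquad Z_{n-1}+Z_{n+1}=\frac{2(n+\beta)}kZ_n .
\end{equation}

\begin{lemma}\label{secular}
Let $A_N\psi=\omega^2\psi$, and expand $B_N\psi$ as in \eqref{hodge}. With $M$ as in \eqref{M},
\begin{equation}\label{sec}
\begin{aligned}
(jZ_j-kZ_{j+1})f_j+L_jZ_jg_j&=0&&\text{at }k=k_P:=\omega/c_P,\\
L_jZ_jf_j+\big((j+2\beta)Z_j-kZ_{j+1}\big)g_j&=0&&\text{at }k=k_S:=\omega/c_S,\\
Z_jh_j&=0&&\text{at }k=k_S .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $F=B_N\psi$ lies in one sector. Write $F=\sum F_n$ with $F_n\in\mathcal H_n^d$. For a unit vector $\theta$, let $\Pi_P$ be the orthogonal projection onto $\theta$, and let $\Pi_S=1-\Pi_P$. Extend $\psi$ by zero and regard $F$ as a measure on $\dO$. Applying \eqref{flux} to the Taylor polynomials of plane waves, we get
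\begin{equation}\label{jet}
\big(k^2(c_P^2\Pi_P+c_S^2\Pi_S)-\omega^2\big)\widehat\psi(k\theta)-\widehat F(k\theta)=O(k^{N+1}),\qquad k\to0 .
\end{equation}

Let $\mathcal J_n=k^{-\beta}J_{n+\beta}(k)$. These functions satisfy the recurrence in \eqref{rec}, and $\mathcal J_n$ vanishes exactly to order $n$ at $0$. We have $\widehat{F_n}(k\theta)=(2\pi)^{d/2}i^{-n}\mathcal J_n(k)F_n(\theta)$. The field $\psi$ is a sum of terms $(1-|x|^2)^lU$, with $U\in\mathcal H_n^d$, $l\ge1$, $n+2l\le M$ and $n\equiv M$. By Sonine's integral, the transform of such a term is a multiple of $k^{-l-1}\mathcal J_{n+l+1}(k)U(\theta)$.

The recurrence now shows that $k^2\widehat\psi$ is a combination of $\mathcal J_2,\dots,\mathcal J_M$, and that $k\widehat\psi$ is a combination of $\mathcal J_1,\dots,\mathcal J_{M+1}$. It also shows that the left side of \eqref{jet} is a combination of the $\mathcal J_n$ with $n\le M+2$ and $n\equiv M$. By its order of vanishing, that side is a multiple of $\mathcal J_{M+2}$.

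For $X\in\{P,S\}$, define a linear form by $\ell(\mathcal J_n)=Z_n(k_X)$. It kills $\mathcal J_{M+2}$, and $\ell(u/k)=\ell(u)/k_X$ when $u$ is a combination of $\mathcal J_1,\dots,\mathcal J_{M+1}$. Hence $\ell(k^2\widehat\psi)=k_X^2\ell(\widehat\psi)$. Applying $\Pi_X\ell$ to the left side of \eqref{jet} gives
\[
\Pi_X\sum_n i^{-n}Z_n(k_X)F_n(\theta)=0 .
\]
This is \eqref{sec} in the toroidal case and for $j=0$. Otherwise, up to a common factor, the sum is obtained by multiplying $Y^-$ by $Z_{j-1}$ and $Y^+$ by $-Z_{j+1}$. By \eqref{pm} and \eqref{rec}, $k$ times this operation is
\begin{equation}\label{act}
\begin{aligned}
xY&\mapsto(jZ_j-kZ_{j+1})\,xY+Z_j\nabla_\tau Y,\\
\nabla_\tau Y&\mapsto L_j^2Z_j\,xY+\big((j+2\beta)Z_j-kZ_{j+1}\big)\nabla_\tau Y .
\end{aligned}
\end{equation}
Its normal and tangential parts give \eqref{sec}.
\end{proof}

We need two descriptions of $Z_n$. The first is algebraic. For two solutions $Z,\tilde Z$ of the recurrence, set
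\[
Q_n(Z,\tilde Z)=Z_n\tilde Z_n+Z_{n+1}\tilde Z_{n+1}-\frac{2n+2\beta+1}{2k}\big(Z_n\tilde Z_{n+1}+Z_{n+1}\tilde Z_n\big).
\]
The recurrence gives
\begin{equation}\label{Q}
Q_{n-1}-Q_n=2(n+\beta)k^{-2}Z_n\tilde Z_n .
\end{equation}
Let a dot denote $d/dk$. Differentiating \eqref{rec}, we see that $Z_n\dot Z_{n+1}-Z_{n+1}\dot Z_n$ has the same increments as $Q_n(Z,Z)$. Thus, for $0\le n\le M$,
\begin{equation}\label{W}
Z_n\dot Z_{n+1}-Z_{n+1}\dot Z_n=Q_n(Z,Z)-1=\frac2{k^2}\sum_{l=n+1}^{M+1}(l+\beta)Z_l^2>0 .
\end{equation}

The second description uses the Hankel function of order $n+\beta$, written $\sH_n=\sJ_n+i\sY_n=|\sH_n|e^{i\vartheta_n}$. Up to a nonzero factor independent of $n$,
\begin{equation}\label{hank}
Z_n=|\sH_n|\sin(\vartheta_n-\vartheta_{M+2}).
\end{equation}
We recall some classical facts \cite[Ch.~VIII and \S\S13.73--13.74]{Wa}. The modulus $|\sH_n|$ increases with $n$. The derivative $\dot\vartheta_n=2/(\pi k|\sH_n|^2)$ is at most $1$ for $n\ge1$, and $0<\sin(\vartheta_n-\vartheta_{n+1})\le\dot\vartheta_n$. By Debye's expansions,
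\begin{equation}\label{debye}
\dot\vartheta_n\to\sin\alpha,\qquad\sH_{n+1}/\sH_n\to e^{-i\alpha}\qquad\text{if }k\to\infty,\ \ n/k\to\cos\alpha,\ \ 0<\alpha\le\tfrac\pi2 .
\end{equation}
The derivative of this quotient tends to $0$, by its Riccati equation. If $k\to\infty$ and $\liminf n/k\ge1$, monotonicity in $n$ gives $\dot\vartheta_n\to0$, and hence $\vartheta_n-\vartheta_{n+1}\to0$ modulo $\pi$.

\begin{lemma}\label{count}
In a sector of index $j$, all frequencies are larger than $c_Sj$. An interval of length $c_S/4$ contains at most two of them. An interval of length $l$ contains at most $l(c_P^{-1}+c_S^{-1})/\pi+3$ of them.
\end{lemma}

\begin{proof}
The second statement follows from Lemma \ref{rellich}(b), because $B_N$ is equivariant and a sector has multiplicity at most two.

Put $u_n=kZ_{n+1}/Z_n$. By the determinant of \eqref{sec}, a spheroidal frequency with $j\ge1$ is either a common zero of $Z_{j+1}(k_P)$ and $Z_{j+1}(k_S)$, or a solution of
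\begin{equation}\label{det}
\frac j{u_j(k_P)}+\frac{j+2\beta}{u_j(k_S)}=1 .
\end{equation}
If $k\le j$, downward induction in \eqref{rec} gives $0<Z_{j+1}<Z_j$, so that $0<u_j<j$. This proves the first statement.

By \eqref{hank}, the zeros of $Z_n$, $1\le n\le M$, are at least $\pi$ apart. This proves the third statement for toroidal sectors and for $j=0$. Next,
\[
\frac{u_n}{k^2}=\frac1{2(n+1+\beta)-u_{n+1}},\qquad\frac1{u_n}=\frac{2(n+1+\beta)}{k^2}-\frac{u_{n+1}}{k^2}.
\]
By downward induction from $u_{M+1}=0$, the function $u_n/k^2$ is nondecreasing and $1/u_n$ is strictly decreasing between their poles. So \eqref{det} has at most one solution between consecutive zeros of $Z_{j+1}(k_P)Z_{j+1}(k_S)$, and the count follows.
\end{proof}

\subsection{High frequency limits of the continuous inequality}

A \emph{profile} with parameter $\sigma\ge0$ is a nonzero real function $z(m,\kappa)$ on $\Z\times\R$ such that
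\[
z''=(\sigma^2-1)z,\qquad z(m+1,\cdot)=\sigma z(m,\cdot)-z'(m,\cdot),
\]
where $'=\partial_\kappa$. Up to a factor it is determined by $[z:z'](0,0)\in\mathbb{RP}^1$. If $\sigma=\cos\alpha<1$, the profiles are the multiples of $\sin(\Theta_0+\kappa\sin\alpha-m\alpha)$, with $\Theta_0\in\R$. If $k_n\to\infty$ and $j_n/k_n\to\sigma$, suitable multiples of $\sJ_{j_n+m}(k_n+\kappa)$ converge in $C^\infty_{\rm loc}$ to a profile along a subsequence. This follows from Bessel's equation and recurrence. When $\sigma>1$, Debye's expansion shows that this limit satisfies $z'=\sqrt{\sigma^2-1}\,z$.

Let $0\le\sigma_S<1$ and $\sigma_P=\sigma_Sc_P/c_S$. A pair of profiles $(z_P,z_S)$ with these parameters is \emph{admissible} if either $\sigma_P\le1$ or $z_P'=\sqrt{\sigma_P^2-1}\,z_P$. Let $\T=\R/2\pi\Z$, let $I'$ be a bounded interval, and let $X\in\{P,S\}$. We say that a pair of functions is \emph{generated by $z_X$ on $I'$} if it lies in the closed span, in $L^2(I'\times\T)^2$, of
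\[
(z_X,z_X')(m,\kappa/c_X)\,e^{i(\kappa t+ms)},\qquad m\in\Z,\ \kappa\in\R .
\]
Vector valued pairs are treated component by component. An orthonormal pair $(e,e')$ in $\R^d$ defines the great circle $e(s)=e\cos s+e'\sin s$, with tangent $e'(s)$.

\begin{lemma}\label{real}
Assume that \eqref{obs} holds with a weight $w_0$ for $I\times\Gamma_0$, where $I$ is a bounded open interval.

(a) Let $I'\supset I$ be a bounded interval, and let $(z_P,z_S)$ be admissible. Let $G=(f,g,h)$ be defined on $I'\times\T$, with $f,g$ scalar and $h$ orthogonal to $e$ and $e'$. Suppose that, on $I'$, the pair $(f,-\sigma_Pg)$ is generated by $z_P$, and the pairs $(g,-\sigma_Sf)$ and $(0,h)$ are generated by $z_S$. Then
\[
\|G\|_{L^2(I'\times\T)}\le C\|w_0(t,e(s))G\|_{L^2(I'\times\T)},
\]
with $C$ independent of $G$.

(b) We have $\Gamma_0\cup(-\Gamma_0)=\dO$ and $|I|>2/c_S$. If $\Gamma_0\ne\dO$, then $|I|>4/c_S$.
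\end{lemma}

\begin{proof}
We first show that $z_P$ and $z_S$ are limits of Bessel functions along a single sequence $j_n,\omega_n\to\infty$, with $k=k_P$ and $k=k_S$ respectively. Consider the set of limit points of
\[
\big(j/k_S,\ [\sJ_j:\dot\sJ_j](k_P),\ [\sJ_j:\dot\sJ_j](k_S)\big),\qquad j,\omega\to\infty .
\]
It is closed, and its fibre over each $\sigma_S\in[0,1)$ is nonempty. The fibres are invariant under the flow induced by $\omega\mapsto\omega+\kappa$. If $\sigma_P<1$, this flow rotates the two phases $\Theta_0$ with speeds $\sqrt{1-\sigma_X^2}/c_X$. Their ratio is strictly monotone in $\sigma_S$, hence irrational on a dense set. By closedness, the fibre is the whole torus whenever $\sigma_P\le1$. If $\sigma_P>1$, the profile $z_P$ is prescribed, and the flow is transitive on the other circle. This proves the claim.

Define $\tilde Bu$ on $\dO$ by $(\tilde Bu)_i=c_P^2x_i\dv u+c_S^2\sum_lx_l(\partial_lu_i-\partial_iu_l)$. It equals $Bu$ when $u=0$ on $\dO$. Every smooth solution of $u_{tt}=\Delta^*u$, with no boundary condition, satisfies
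\begin{equation}\label{inh}
\|\tilde Bu\|_{L^2(I'\times\dO)}\le C\big(\|w_0\tilde Bu\|+D\big),\qquad D=\|u\|_{H^1(I'\times\dO)} .
\end{equation}
To see this we argue as in \cite{LLT}. Extend the trace of $u$ to a larger time interval, with comparable $H^1$ norm, so that it vanishes near the initial time. Let $v$ be the solution with these boundary values and zero initial data. The energy identity gives $\sup E(v)\le CD(D+\|\partial_\nu v\|)$. The multiplier $x\cdot\nabla v$ gives $\|\partial_\nu v\|^2\le C(\sup E(v)+D^2)$. Hence $\|\tilde Bv\|\le CD$. Now \eqref{inh} follows from \eqref{obs} and the direct inequality, applied to $u-v$.

Let $Y\in\mathcal H_j$, and let $U$ be toroidal of index $j$. The integrals $e^{i\omega t}\int_{\dO}e^{ik\theta\cdot x}q(\theta)\,d\theta$ are solutions if $q=\theta Y$ and $k=k_P$, or if $q\in\{\nabla_\tau Y,U\}$ and $k=k_S$. The first two are given by \eqref{act}, with $|x|^{-\beta}\sJ_n(k|x|)$ in place of $Z_n$ and $k|x|$ in place of $k$, divided by $k|x|$. After normalization, and using Bessel's equation, their boundary data have the following coordinates on $e^{i\omega t}(xY,L_j^{-1}\nabla_\tau Y,U)$:
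\[
\begin{array}{c|c|c}
q&\tilde Bu&-\omega^2u\\\hline
\theta Y&(\sJ_j,0,0)&(j\sJ_j-k\sJ_{j+1},\ L_j\sJ_j,\ 0)\\
\nabla_\tau Y&(0,\sJ_j,0)&(L_j\sJ_j,\ (j+2\beta)\sJ_j-k\sJ_{j+1},\ 0)\\
U&(0,0,\dot\sJ_j+(1-\beta)\sJ_j/k)&(0,\ 0,\ -k\sJ_j)
\end{array}
\]

We use these solutions with $j=j_n+m$, $\omega=\omega_n+\kappa$ and
\[
Y=C_n\big(x\cdot(e+ie')\big)^j,\qquad U=Y\upsilon-(\upsilon\cdot x)\nabla Y/j,\quad\upsilon\perp e,e' .
\]
Here $C_n$ is chosen so that $\|Y\|=1$ for $m=0$. These harmonics concentrate uniformly on the great circle. On it, $(xY,L_j^{-1}\nabla_\tau Y,U)$ is asymptotic to $C_ne^{ijs}(e(s),ie'(s),\upsilon)$.

Approximate the three generated pairs by finite sums $(a_1,b_1)$, $(a_2,b_2)$, $(a_3,b_3)$. Let $u_n$ be the corresponding finite sum of the above solutions, with the Bessel functions normalized so as to converge to $z_P$ and $z_S$. Then $\tilde Bu_n$ and $-\omega_nu_n|_{\dO}$ concentrate on the circle, with amplitudes
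\[
(a_1,a_2,b_3)\qquad\text{and}\qquad\Big(\frac{b_1}{c_P}+\frac{\sigma_Sa_2}{c_S},\ \frac{\sigma_Pa_1}{c_P}+\frac{b_2}{c_S},\ -\frac{a_3}{c_S}\Big).
\]
Also $D\le C\omega_n\|u_n\|_{L^2(I'\times\dO)}+o(1)$. Let $n\to\infty$ in \eqref{inh}, and then let the finite sums converge. The first amplitude tends to $G$. The second tends to $0$, because $\sigma_P/c_P=\sigma_S/c_S$. This proves (a).

For (b), take $\sigma_S=0$, $f=0$, $h=0$ and $z_S=\cos(\kappa-m\pi/2)$. By Fourier series, $(g,0)$ is generated by $z_S$ whenever $g$ is smooth and $g(t+2/c_S,s+\pi)=g(t,s)$. Concentrating $g$ near one orbit, we see from (a) that every set $\{(t_0+2l/c_S,(-1)^le):l\in\Z\}$ meets $I\times\Gamma_0$. This gives the first two statements. For the third, take $e\notin\Gamma_0$ and let $t_0$ be the midpoint of $I$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

If \eqref{dobs} holds, Lemma \ref{low}(a) gives \eqref{obs} for finite sums of modes. The direct inequality extends it to all solutions.

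From now on assume \eqref{obs}. By the direct inequality, the region where $w$ is small can be discarded. So \eqref{obs} holds with a weight $w_0$ for a set $I\times\Gamma_0$ whose closure lies in $(0,T)\times\Gamma$. If $\Gamma_0=\dO$, Lemmas \ref{real}(b) and \ref{rellich}(a) give \eqref{dobs}. Otherwise
\begin{equation}\label{geo}
\Gamma_0\cup(-\Gamma_0)=\dO,\qquad|I|>4/c_S .
\end{equation}
Fix a smooth product function $w_1(t,x)$, with $0\le w_1\le Cw$, which equals $1$ near $\overline{I\times\Gamma_0}$.

\medskip\noindent\textbf{Step 1. Reduction to a supremum estimate.}
Fix $\delta\le c_S/8$, smaller than the lowest frequency of $A$. In each sector, group the signed frequencies $\pm\omega$ into clusters, by joining those at distance less than $\delta$. By Lemma \ref{count}, a cluster has at most two elements. For each cluster $K$, pick $\omega_K\in K$ and put $p_K=(\omega_K,j)\in\R\times\Z$. A unit square contains a bounded number of these points.

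Decompose a solution of \eqref{disc} as $\sum_K\phi_K$, and its traction as $F=\sum_KF_K$. Then
\begin{equation}\label{atom}
F_K(t)=e^{i\omega_Kt}\Big(F_K^0+\frac{e^{i\epsilon_Kt}-1}{i\epsilon_K}F_K^1\Big),\qquad|\epsilon_K|<\delta,
\end{equation}
with $F_K^1=0$ if $K$ is a single point. Put $|F_K|^2=\|F_K^0\|^2+\|F_K^1\|^2$. Lemma \ref{rellich}(b) gives $\mu E(\phi_K)\le|F_K|^2$, and the energies add. It is therefore enough to prove
\begin{equation}\label{l2}
\sum_K|F_K|^2\le C\|w_1F\|^2 .
\end{equation}

For $p=(\omega,j)$, let $\mathcal OF(p)$ be the part of index $j$ of the time Fourier transform of $w_1F$ at $\omega$. By \eqref{pm}, multiplication by a polynomial of degree $l$ changes the index by at most $l+2$. Since $w_1$ is smooth, it follows that
\begin{equation}\label{decay}
\|\mathcal OF_K(p)\|\le C_l(1+|p-p_K|)^{-l}|F_K|\qquad\text{for all }l .
\end{equation}
We shall prove that, uniformly in $N$,
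\begin{equation}\label{sup}
\sup_K|F_K|\le C\sup_p\|\mathcal OF(p)\| .
\end{equation}

This implies \eqref{l2} by a commutator argument of Sj\"ostrand's type \cite{Sj}. Let $\rho(p)=(1+\varepsilon|p-p_0|)^{-2}$, and apply \eqref{sup} to $\sum\rho(p_K)F_K$. We have $|\rho(p)/\rho(p_K)-1|\le C\varepsilon(1+|p-p_K|)^2$, so \eqref{decay} gives
\[
\sup_K\rho(p_K)|F_K|\le C\sup_p\rho(p)\|\mathcal OF(p)\|+C\varepsilon\sup_K\rho(p_K)|F_K| .
\]
Fix $\varepsilon$ small and absorb the last term. Take $p_0=p_K$, square, and sum over $K$. We obtain
\[
\sum_K|F_K|^2\le C\sum_{j\ge0}\sum_{l\in\Z}\ \sup_{l\le\omega\le l+1}\|\mathcal OF(\omega,j)\|^2 .
\]
By the Sobolev inequality in $\omega$ and Plancherel's theorem, the right side is at most $C\|(1+|t|)w_1F\|^2$. This gives \eqref{l2}.

\medskip\noindent\textbf{Step 2. A nonzero limit which is not observed.}
Suppose that \eqref{sup} fails. Then there are degrees $N_n$ and tractions $F^n$ with
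\[
\sup_K|F_K^n|=1,\qquad\sup_p\|\mathcal OF^n(p)\|\to0 .
\]
Let the first supremum be attained at $K_n$, with position $p_n=(\omega_n,j_n)$. By conjugation we may take $\omega_n>0$. We pass to subsequences freely. For fixed $N$ the tractions form a finite dimensional space of analytic functions, on which \eqref{sup} holds. Hence $N_n\to\infty$.

We also have $\omega_n\to\infty$. Otherwise, convolve the solutions in time with a fixed narrow mollifier. Since $j<|\omega|/c_S$, the mollified tractions are bounded in $C^\infty_{\rm loc}$, so they tend to $0$ on $I\times\Gamma_0$. The clusters with $|\omega_K|>R$ contribute arbitrarily little to their energy and traction when $R$ is large, uniformly in $n$. To the remaining clusters we apply Lemma \ref{low} and \eqref{obs}. It follows that the mollified energy tends to $0$, and so does $E(\phi_{K_n})$. Lemma \ref{low} and the direct inequality then give $|F_{K_n}^n|\to0$, which is false.

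We may assume that the translated positions $p_K-p_n$ converge locally, together with the numbers $\epsilon_K$. When $\epsilon_K\to0$, the quotient in \eqref{atom} tends to $t$, and we count the limit frequency twice.

\emph{If $j_n$ is bounded}, we take it constant. Then $e^{-i\omega_nt}F^n$ converges, coefficient by coefficient and as a distribution, to a field $G\ne0$ on $\R\times\dO$ with $w_1G=0$.

\emph{If $j_n\to\infty$}, we pass to a great circle. Let $\mathcal V$ be the manifold of orthonormal pairs $(e,e')$, with its invariant probability measure, and let $\zeta=e-ie'$. For $Y\in\mathcal H_j$ put $\mathcal TY=C_jY(\zeta)$ (compare \cite{BT}). By Schur's lemma we can choose $C_j>0$ so that this map is isometric. At the pair $(e(s),e'(s))$ its value is $e^{ijs}\mathcal TY(e,e')$. Hence $\mathcal T$ extends to an isometry from $L^2(\dO)$ into $L^2(\mathcal V)$.

Let $\|Y\|=1$ and $j\to\infty$, so that $\|Y^\pm\|^2\to\frac12$. Since $\zeta\cdot\zeta=0$, we have $\mathcal TY^+=(C_{j+1}/C_j)\,\zeta\,\mathcal TY$. Comparing norms gives $C_{j+1}/C_j\to\frac12$. Apply the same identity to the components of $Y^-$. It gives
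\[
(\mathcal TY^-,\tfrac12\bar\zeta\,\mathcal TY)=(x\cdot Y^-,Y)+o(1)=\tfrac12+o(1).
\]
Both vectors on the left have squared norm $\frac12+o(1)$, so $\mathcal TY^-=\frac12\bar\zeta\,\mathcal TY+o(1)$. By \eqref{pm} and polynomial approximation,
\[
\mathcal T(bY)=b(e)\mathcal TY+o(1)\quad\text{for }b\in C(\dO),\qquad\mathcal T(L_j^{-1}\nabla_\tau Y)=ie'\,\mathcal TY+o(1).
\]
For a toroidal $h_j$ of norm one, $x\cdot h_j=0$ gives $e\cdot\mathcal Th_j=o(1)$. Moving along the circle by $\pi/2$ gives $e'\cdot\mathcal Th_j=o(1)$.

Let $f,g,h$ be the sums over $j$ of the coefficients \eqref{hodge} of $F^n$, and set
\[
(f^n,g^n,h^n)(t,s)=e^{-i\omega_nt-ij_ns}\,(\mathcal Tf,\mathcal Tg,\mathcal Th)\big(t;e(s),e'(s)\big).
\]
Test the three expressions
\[
w_1(t,e(s))\big(f^ne(s)+ig^ne'(s)+h^n\big),\qquad e\cdot h^n,\qquad e'\cdot h^n
\]
against a smooth compactly supported function of $(t,s)$. The results tend to $0$ in $L^2(\mathcal V)$. Indeed, clusters far from $p_n$ contribute uniformly little, the formulas above apply to each of the others, and $\sup\|\mathcal OF^n\|\to0$.

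Take a countable dense family of test functions. Let $R_n\ge0$ be a sum of the squares of these results, with fixed positive weights, such that $\int_{\mathcal V}R_n\le\varepsilon_n$ for some $\varepsilon_n\downarrow0$. Let $a_K$ be the pointwise norm on $\mathcal V$ of the transformed coefficients of $F_K^n$, so that $\int_{\mathcal V}a_K^2=|F_K^n|^2$. Comparing integrals, we find a point of $\mathcal V$ at which
\[
a_{K_n}>0,\qquad\sum_K(1+|p_K-p_n|)^{-3}a_K^2+R_n/\varepsilon_n\le Ca_{K_n}^2 .
\]
Evaluate at this point, divide by $a_{K_n}$, and extract a limit. We obtain a great circle $e(s)$ and a distribution $G=(f,g,h)\ne0$ on $\R\times\T$, with $h\perp e,e'$ and $w_1(t,e(s))G=0$.

In both situations we mollify $G$ slightly, in time and by rotations. Let $\Sigma$ denote the sphere or the great circle, as appropriate. We now have a nonzero smooth function $G$ on $\R\times\Sigma$ with the following properties.

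\begin{itemize}
\item $G$ vanishes on $I\times(\Sigma\cap\Gamma_0)$.
\item $G$ is a rapidly convergent sum of modes $(f_m,g_m,h_m)$, coming from the indices $j_n+m$. On the circle, mode $m$ carries the factor $e^{ims}$. Each mode is a series in $e^{i\kappa t}$ and, at double frequencies, $te^{i\kappa t}$.
\item Suppose that the coefficients in \eqref{sec}, at $j=j_n+m$ and $\omega=\omega_n+\kappa$, converge in $C^1_{\rm loc}$ after normalization. Then mode $m$ satisfies the limit equations, with $\kappa$ acting as $-i\partial_t$.
\end{itemize}

By the \emph{components} of $G$ we mean $f,g,h$ on the circle, and the normal and tangential parts on the sphere. Let $\mathcal A$ be composition with the antipodal map of $\Sigma$. By \eqref{M}, the even part of a component under $\mathcal A$ involves one value of $M$, and the odd part involves the other. We will show that $G=0$.

\medskip\noindent\textbf{Step 3. A uniqueness principle.}
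Let $D^+$ denote upper uniform density. If $\Lambda\subset\R$ is separated, the functions $e^{i\kappa t}$, $\kappa\in\Lambda$, form a Riesz sequence on every interval longer than $2\pi D^+(\Lambda)$ \cite{Ka,Be}. We use the following consequence.

\begin{itemize}
\item[(U)] Let $\Lambda_1,\Lambda_2$ be separated, with $2\pi(D^+(\Lambda_1)+D^+(\Lambda_2))<|I|$. Consider an absolutely convergent series in $e^{i\kappa t}$, $\kappa\in\Lambda_1\cup\Lambda_2$, and $te^{i\kappa t}$, $\kappa\in\Lambda_1\cap\Lambda_2$. If it vanishes on $I$, all its coefficients are zero.
\end{itemize}

Indeed, fix $\kappa_0$. There are functions $\psi_1,\psi_2$, supported in intervals of total length less than $|I|$, such that $\widehat\psi_i(\kappa_0)=1$ and $\widehat\psi_i=0$ on $\Lambda_i\setminus\{\kappa_0\}$. Convolution with $\psi_1*\psi_2$ isolates the terms at $\kappa_0$.

Order the spheroidal frequencies of one mode of $G$, with multiplicity, and put them alternately in $\Lambda_1$ and $\Lambda_2$. By Lemma \ref{count} these sets are separated, and
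\[
2\pi\big(D^+(\Lambda_1)+D^+(\Lambda_2)\big)\le2/c_P+2/c_S<|I| .
\]
The same holds for the toroidal frequencies. So \emph{it suffices to prove that $G=0$ on $I\times\Sigma$}.

\medskip\noindent\textbf{Step 4. The limit vanishes.}
For $X\in\{P,S\}$ we may assume that the following limits exist:
\[
\sigma_X=\lim\frac{c_Xj_n}{\omega_n},\qquad\cos\gamma_X=\lim\min\Big(1,\frac{c_XN_n}{\omega_n}\Big),\qquad\varsigma=\lim\frac{j_n}{N_n}.
\]
Here $0\le\gamma_X\le\pi/2$ and $\varsigma\le1$. By Lemma \ref{count}, $\sigma_S\le1$. If $\sigma_S>0$, then $\Sigma$ is a circle. There are four cases. We often omit the subscript $n$.

\medskip\noindent\emph{Case 1: $\omega_n/N_n\to\infty$.}
Let $k=k_X$ and $\varepsilon=N/k\to0$. By \eqref{Q} and the discrete Gronwall lemma, $Z_j^2+Z_{j+1}^2=1+O(\varepsilon)$ for $0\le j\le N$. Let $u_j=kZ_{j+1}/Z_j$, where $M\equiv j+1$. Equations \eqref{sec} read
\begin{equation}\label{hom}
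(u_j(k_P)-j)f_j=L_jg_j,\qquad(u_j(k_S)-j-2\beta)g_j=L_jf_j,\qquad u_{j-1}(k_S)h_j=0,
\end{equation}
in homogeneous form when $u=\infty$. By \eqref{W}, the quotient $y=Z_{j+1}/Z_j$ satisfies $\dot y=O(\varepsilon^2)(1+y^2)$. Hence the derivative of $\arctan(u_j/N)$ is $O(\varepsilon)$. So $u_{j_n+m}/N$ converges, in $C^1_{\rm loc}$ with values in $\R\cup\{\infty\}$, to a limit $v_m^X$ which does not depend on $\kappa$.

We compare consecutive indices. Let $Z$ and $\tilde Z$ be the solutions of \eqref{rec} used for $u_j$ and $u_{j+1}$. They correspond to the two values of $M$. Evaluating at the index $N$ and using \eqref{Q}, we get
\[
Z_j\tilde Z_{j+1}-Z_{j+1}\tilde Z_j=\pm1,\qquad Q_j(Z,\tilde Z)=\frac{N+\beta+3/2}k+O(\varepsilon^2),
\]
with a sign that alternates with $j$. Also $u_{j+1}=2(j+1+\beta)-k\tilde Z_j/\tilde Z_{j+1}$. Suppose that $u_j$ or $u_{j+1}$ is $O(N)$. Then $Z_{j+1}$ or $\tilde Z_j$ is $O(\varepsilon)$, and $Z_j\tilde Z_{j+1}=\pm1+o(1)$. Dividing $kQ_j$ by this product yields
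\[
u_{j+1}=u_j+j\mp N+o(N).
\]
Therefore either all the $v_m^X$ are infinite, or $v_m^X=v^X+\varsigma m\pm\frac12(-1)^m$ with $v^X\in\R$. Indices outside $0\le j<N$ carry no mode and can be ignored.

In the first alternative, the components multiplied by $u(k_X)$ in \eqref{hom} vanish. In the second, the limit of \eqref{hom} expresses the image of each such component under $\mathcal A$ as a differential operator applied to $G$. For example, on the circle,
\[
\pm\tfrac12\mathcal Af=\varsigma(f+g)-(v^P-i\varsigma\partial_s)f .
\]
On the sphere $\varsigma=0$, and the operator is a constant multiple of the component itself. Thus each component and its image under $\mathcal A$ vanish on $I\times(\Sigma\cap\Gamma_0)$. By \eqref{geo}, $G=0$ on $I\times\Sigma$.

\medskip\noindent\emph{Case 2: $\sigma_S=1$.}
Fix the type of sector and the parity of $m$, so that $M$ is fixed. At $k=k_S$ put $\xi_j=Z_j/(Z_j-Z_{j+1})$. For bounded $m$ and $\kappa$, equations \eqref{W} and \eqref{rec} give
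\begin{equation}\label{xi}
0<\dot\xi_j\le1+o(1)\,\xi_j(\xi_j-1),\qquad\xi_{j+1}=\frac{\xi_j-1}{1+o(1)(\xi_j-1)} .
\end{equation}
At a toroidal frequency, $\xi_j=0$. For a spheroidal one, note that $k_P<j$. So $y=Z_{j+1}/Z_j$ lies in $(0,1)$ at $k_P$, and is increasing there. Equation \eqref{det} becomes
\[
y(k_S)=-(j+2\beta)\,\frac{c_S}{c_P}\,\frac{y(k_P)}{j-k_Py(k_P)} .
\]
The right side is negative and decreasing in $\omega$. For both types, then, the frequencies are points where $\xi_j=1/(1-y(k_S))$ meets a nonincreasing function with values in $[0,1]$.

Suppose that one such frequency lies at bounded distance from $p_n$. By \eqref{xi}, $\xi$ is then bounded for bounded $m,\kappa$, with $0<\dot\xi_j\le1+o(1)$ and $\xi_{j+1}=\xi_j-1+o(1)$. So each mode of the limit has at most one frequency $\kappa_m$ of this type, and it is simple. Moreover,
\[
|\kappa_m-\kappa_{m'}|\ge c_S(|m-m'|-1),\qquad m\equiv m'\pmod2 .
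\]
These frequencies are distinct and separated, with $2\pi D^+\le\pi/c_S<|I|$.

The circle is connected, so by \eqref{geo} it has a point in $\Gamma_0\cap(-\Gamma_0)$. At this point the even and odd parts of each component vanish for $t\in I$. By (U), $G=0$.

\medskip
In the two remaining cases $\gamma_X<\pi/2$. Suppose that $\sigma_X=\cos\alpha<1$, and write $\gamma=\gamma_X$. Then $\gamma\le\alpha$, since $j<N$. By \eqref{debye} and the lines following it, the phase $\vartheta_j-\vartheta_{M+2}$ converges in $C^1_{\rm loc}$, modulo $\pi$, to
\begin{equation}\label{Theta}
\Theta=\Theta_0+\frac\tau2\kappa-m\alpha\pm(-1)^m\frac\gamma2,\qquad\tau=\frac2{c_X}(\sin\alpha-\sin\gamma).
\end{equation}
The last two equations in \eqref{sec} have the same $\Theta_0$ and opposite signs. Let $(a,b)$ stand for $(f,-\sigma_Pg)$ if $X=P$, and for $(g,-\sigma_Sf)$ or $(0,h)$ if $X=S$. By \eqref{hank}, the limit equations are
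\begin{equation}\label{lim}
\sin\alpha\,\cos\Theta\;a=\sin\Theta\;b .
\end{equation}

\medskip\noindent\emph{Case 3: $\sigma_S=0$ and $\omega_n/N_n$ is bounded.}
Here $\alpha=\pi/2$ and $0<\tau\le2/c_S$ for both values of $X$. Equation \eqref{lim} says that $\cos\Theta$ kills $f$ and $g$, and that $\sin\Theta$ kills $h$. The zeros of these multipliers are simple. So the even and odd parts of each component are exponential series, with frequencies in two arithmetic progressions of step $2\pi/\tau$. The progressions are disjoint, because $\pi/2\pm\gamma\notin\pi\Z$. Since $2\tau<|I|$, (U) shows that both parts vanish for all $t$ on $\Sigma\cap\Gamma_0$. By parity and \eqref{geo}, $G=0$.

\medskip\noindent\emph{Case 4: $0<\sigma_S<1$.}
When $\sigma_X<1$, put $q_\pm=b\pm i\sin\alpha\;a$. Then \eqref{lim} is $q_+=e^{2i\Theta}q_-$, that is,
\begin{equation}\label{split}
q_+(t,s)=e^{2i\Theta_0}\big[\cos\gamma\;q_-(t+\tau,s-2\alpha)\pm i\sin\gamma\;q_-(t+\tau,s-2\alpha+\pi)\big].
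\end{equation}
This is the splitting described in the introduction.

Suppose that $\gamma>0$ and $t,t+\tau\in I$. Equation \eqref{split} relates the vectors
\[
\big(q_+(t,s),\,q_+(t,s+\pi)\big)\quad\text{and}\quad\big(q_-(t+\tau,s-2\alpha),\,q_-(t+\tau,s-2\alpha+\pi)\big)
\]
by a $2\times2$ matrix with no zero entry. By \eqref{geo}, each vector has a zero entry. So both vanish:
\begin{equation}\label{zero}
q_+(t,\cdot)=0\quad\text{and}\quad q_-(t+\tau,\cdot)=0\qquad\text{if }\gamma>0\text{ and }t,t+\tau\in I .
\end{equation}
If $\varsigma=1$, then for $X=S$ we have $\gamma=\alpha>0$ and $\tau=0$. Since $\sigma_S>0$, \eqref{zero} gives $G=0$ on $I\times\Sigma$.

Now let $\varsigma<1$. We show that the three pairs $(a,b)$ are generated on $I$ by admissible profiles.

(i) \emph{$\gamma_X>0$.} Then $\sigma_X<1$, and any profile $\sin(\Theta_1+\kappa\sin\alpha-m\alpha)$ will do. Put $\tau_0=2\sin\alpha/c_X\ge\tau$. It is enough to find a square integrable $q$ such that
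\[
q_\pm(t,s)=\sin\alpha\;e^{\pm i\Theta_1}q(t\pm\tau_0/2,\,s\mp\alpha),\qquad t\in I,
\]
and to approximate it by exponential sums on a bounded interval. The two formulas prescribe $q$ on two translates of $I$. Where these overlap, both prescribe $0$, by \eqref{zero}. So $q$ exists.

(ii) \emph{$\gamma_X=0$ and $\sigma_X<1$.} By \eqref{Theta}, equation \eqref{lim} is $z_X'a=z_Xb$ for a profile $z_X$, evaluated at $(m,\kappa/c_X)$. If $X=S$, the profile is the same for both pairs. Since $(z_X,z_X')$ never vanishes, each term of $(a,b)$ is the image under $(z_X,z_X')$ of a combination of $e^{i\kappa t}$ and $te^{i\kappa t}$. The latter is a limit of difference quotients of exponentials. Hence $(a,b)$ is generated by $z_X$.

(iii) \emph{$X=P$ and $\sigma_P\ge1$.} Since $\varsigma<1$, we have $M\ge(1+\varepsilon)\max(j,k_P)$ for some $\varepsilon>0$. Up to a factor,
\[
Z_j=\sJ_j-r\,\sY_j,\qquad r=\frac{\sJ_{M+2}}{\sY_{M+2}},\qquad\dot r=-\frac2{\pi k\,\sY_{M+2}^2}.
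\]
The Wronskian gives $|\sJ_j|+|\sJ_{j+1}|\ge2/(\pi k|\sH_{j+1}|)$. So the relative error in $C^1_{\rm loc}$, when we replace $(Z_j,Z_{j+1})$ by $(\sJ_j,\sJ_{j+1})$, is at most
\[
Ck|\sH_{j+1}|^2(|r|+|\dot r|).
\]
Bound $|\sH_{j+1}|$ by the modulus of order $(1+\varepsilon/2)\max(j,k)$. Debye's expansions for orders larger than the argument then show that the error is exponentially small. The limit equation is thus $z_P'a=z_Pb$, where $z_P$ is a limit of the functions $\sJ$. Such a profile is admissible, and we conclude as in (ii).

Lemma \ref{real}(a) now gives $G=0$ on $I\times\Sigma$.

\medskip
In every case $G=0$, a contradiction. This proves \eqref{sup}, hence \eqref{l2} and the theorem. \qed

\section{Application: boundary control}

Let $w(t,x)=\chi(t)b(x)$ be a weight for $(0,T)\times\Gamma$, with $\chi\in C^\infty(\R)$ and $b\in C(\dO)$. For $r\ge0$ put $\mathcal X_r=D(A^{r/2})\times D(A^{(r-1)/2})$, so that $\mathcal X_0=L^2(\Omega)^d\times H^{-1}(\Omega)^d$. Given $(u^0,u^1)\in\mathcal X_0$, we look for $v\in L^2((0,T)\times\dO)^d$ such that the solution of
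\begin{equation}\label{cc}
u_{tt}-\Delta^*u=0,\qquad u|_{\dO}=wv,\qquad(u,u_t)(0)=(u^0,u^1)
\end{equation}
is at rest at time $T$. By transposition, this means that
\begin{equation}\label{dual}
(v,wB\phi)=\langle u^1,\phi(0)\rangle-(u^0,\phi_t(0))
\end{equation}
for all solutions $\phi$ of \eqref{cont}.

The Galerkin approximation of \eqref{cc} is a function $u^N(t)\in\mathbb P_N$. Its trace is the $L^2(\dO)$ projection of $wv$, and $(u^N_{tt},\psi)+a(u^N,\psi)=0$ for $\psi\in V_N$. Its state is the $L^2(\Omega)$ projection $y^N$ of $u^N$ onto $V_N$, which equals $u^N$ whenever the control is off. By \eqref{flux},
\begin{equation}\label{dc}
(y^N_{tt},\psi)+a(y^N,\psi)=-\int_{\dO}wv\cdot\overline{B_N\psi},\qquad\psi\in V_N .
\end{equation}
We take $(y^N(0),\psi)=(u^0,\psi)$ and $(y^N_t(0),\psi)=\langle u^1,\psi\rangle$, so the data are not filtered. Then $y^N(T)=y^N_t(T)=0$ if and only if \eqref{dual} holds, with $B_N$ in place of $B$, for all solutions of \eqref{disc}.

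The abstract convergence theory of \cite{EZ2} assumes a uniform direct inequality, which is problematic for spectral methods \cite{GU}. The following proof does not use one.

\begin{theorem}\label{control}
Let $\Omega$ be the unit ball, let $w=\chi b$ be as above, and assume \eqref{obs}. For every $(u^0,u^1)\in\mathcal X_0$ and every $N\ge2$, system \eqref{dc} has a null control $v^N$ of minimal $L^2$ norm. These controls converge strongly in $L^2$ to the null control $v$ of minimal norm for \eqref{cc}. For every $r\ge0$ and all data in $\mathcal X_r$,
\[
\|v^N-v\|\le C_rN^{-r}\|(u^0,u^1)\|_{\mathcal X_r}.
\]
\end{theorem}

\begin{proof}
Write $O=wB$ and $O_N=wB_N$. By \eqref{obs}, \eqref{dobs} and the Hilbert uniqueness method \cite{Li}, both minimal controls exist. Moreover $v=O\Phi$ for a solution $\Phi$ of \eqref{cont}, and $v^N$ lies in the range of $O_N$.

Let $\Phi^\flat$ be the part of $\Phi$ with frequencies at most $\eta N$, and let $\Phi^N=\mathcal R_N\Phi^\flat$. Then $v^N-O_N\Phi^N=O_N\Psi$ for a solution $\Psi$ of \eqref{disc}. By Theorem \ref{main}, $E(\Psi)\le C\|O_N\Psi\|^2$. Let $\Psi^c$ be the solution of \eqref{cont} with the same data as $\Psi$. The two forms of \eqref{dual} give $(v^N,O_N\Psi)=(O\Phi,O\Psi^c)$. Hence
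\begin{equation}\label{err}
\|O_N\Psi\|^2=\big(O(\Phi-\Phi^\flat),O\Psi^c\big)+\big(O\Phi^\flat-O_N\Phi^N,O_N\Psi\big)+\big(O\Phi^\flat,O\Psi^c-O_N\Psi\big).
\end{equation}
By the continuous direct inequality, the first term is at most $CE(\Phi-\Phi^\flat)^{1/2}E(\Psi)^{1/2}$. In the second, the first factor is negligible by Lemma \ref{low}(a).

For the third term, split the data of $\Psi$ according to the $a$-orthogonal sum $V_N=R_N\mathcal E_N\oplus(V_N\cap\mathcal E_N^\perp)$. The contribution of the first part is negligible by Lemma \ref{low}(a). The second part has only continuous frequencies above $3\eta N$. By Lemma \ref{low}(b), up to a negligible error it has only discrete frequencies above $2\eta N$.

Expand its scalar product with $O\Phi^\flat$ in modes. A term with a high frequency $\omega'$ contains a factor $\widehat{\chi^2}(\pm\omega'\pm\omega)$, where $\omega\le\eta N\le\omega'/2$. This factor is $O(\omega'^{-l})$ for all $l$. The tractions of normalized modes, and the number of modes, grow at most polynomially. So the third term in \eqref{err} is $O(N^{-l})E(\Phi)^{1/2}E(\Psi)^{1/2}$. We conclude that
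\begin{equation}\label{fin}
\|v^N-v\|\le CE(\Phi-\Phi^\flat)^{1/2}+C_lN^{-l}E(\Phi)^{1/2}\qquad\text{for all }l .
\end{equation}
This proves the convergence.

For the rate we use the regularity of $\Phi$, due to Ervedoza and Zuazua \cite{EZ1}. We recall why it holds. Conjugating the Gramian $O^*O$ by the evolution over a time $t_0$ replaces $\chi$ by a translate. By the direct inequality, the conjugated operator is a $C^\infty$ function of $t_0$ in operator norm. The same is true of its inverse. So the inverse Gramian preserves the domains of the integer powers of the generator, and by interpolation those of all positive powers. Thus
\[
\|(\Phi,\Phi_t)(0)\|_{\mathcal X_{r+1}}\le C_r\|(u^0,u^1)\|_{\mathcal X_r}.
\]
The first term in \eqref{fin} is therefore at most $C_rN^{-r}\|(u^0,u^1)\|_{\mathcal X_r}$.
\end{proof}

\end{document}
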